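# Nonparametric adaptive active learning without smoothness of the regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ndjia Njike and Siebert state that $\tilde O(\epsilon^{-(2\alpha+d-\alpha\beta)/(\alpha(\beta+1))})$ label requests suffice for excess risk $\epsilon$ when the regression function is smooth with respect to a known marginal and satisfies Tsybakov's noise condition. We show that the regression function need not be smooth. It is enough that it has the sign of a smooth function and is small, in $L^q$ norm, where that function is small. We determine exactly for which $q$ the exponent is preserved when $\alpha\beta<d$. The weakest choice, $q=1$, suffices whenever the rate is not faster than $1/n$. Our algorithms work in any separable metric space and know neither the marginal nor the parameters. On a range of classes containing all those of the original theorem, we also remove every logarithmic factor in $1/\epsilon$ from the leading term of the label complexity. For the original classes we determine the minimax label complexity up to constants, jointly in accuracy and confidence.

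## 1 Introduction

An active learner receives a pool of unlabeled points and chooses which labels to buy. In nonparametric classification it saves labels by leaving a region as soon as the label there is evident. The usual justification is smoothness of the regression function $\eta$, which ensures that nothing unexpected is left behind.

Smoothness of $\eta$ is a strong requirement for this purpose. It constrains the noise level everywhere, although the learner only needs the sign of $\eta-1/2$. This paper asks how much of it can be dropped without paying more labels.

Sections 2 and 3 review earlier results and list our contributions. Sections 4 and 5 give the setting and the assumptions. The algorithms are described in Section 6 and their guarantees in Section 7. Section 8 concludes, and the proofs are in the appendices.

## 2 Existing work in adaptive active learning

Castro and Nowak [4] obtained minimax rates for thresholds and smooth boundaries with known parameters. For classes of finite complexity, adaptation to the noise is due to Hanneke [5], and distribution-free minimax bounds to Hanneke and Yang [6].

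In the nonparametric setting, Minsker [7] considered an $\alpha$-Hölder regression function, a nearly uniform marginal on $[0,1]^d$ and a noise exponent $\beta$. He proved the lower bound $n^{-\alpha(\beta+1)/(2\alpha+d-\alpha\beta)}$ and matched it up to logarithms under an extra approximation condition. Locatelli, Carpentier and Kpotufe [8] removed that condition. Their adaptive bound divides the budget by a factor of order $\log^3(n)\log(n/\delta)$. Hanneke [9] reached the same exponent with nearest neighbors. Kpotufe, Yuan and Zhao [10] showed that the gain over passive learning can vanish if the noise condition ignores the set $\{\eta=1/2\}$.

## 3 Related work and new contributions

Chaudhuri and Dasgupta [11] proposed measuring smoothness by the probability of balls instead of their radius. Ndjia Njike and Siebert brought this idea to active learning [2], and later to several classes [3]. Our starting point is their adaptive algorithm AKALLS [1]. It receives $\epsilon$, $\delta$, the marginal, and the constants $L,C$ of the assumptions. For $\alpha\beta\le d$, Theorem 7.1 of [1] states that it reaches excess risk $\epsilon$ with a budget and a pool of sizes
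$$n=\tilde O\Big(\epsilon^{-\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}\Big),\qquad w=\tilde O\Big(\epsilon^{-\frac{2\alpha+d}{\alpha(\beta+1)}}\Big).\tag{1}$$

In passive learning, smoothness has been replaced by the envelope condition of Steinwart and Scovel [12] and by the margin-noise exponent [13, 14]. Our assumption interpolates between these two. Dasgupta and Freund [15] analyze an active learner for arbitrary $\eta$. Their guarantees concern pool points whose margin exceeds a prescribed value.

### 3.1 Contributions of this paper

1. We obtain the label bound in (1) without logarithmic factors and without smoothness of $\eta$, in any separable metric space. The marginal, $L$ and $C$ are unknown (Theorem 7.1).
2. A second algorithm attains (1) under a first-moment condition alone, whenever $\alpha(2\beta-1)\le d$. It does not need $\epsilon$ either (Theorem 7.2).
3. For $\alpha\beta<d$, these two results account for all the cases in which the exponent in (1) is preserved (Corollary 7.5).
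4. We find the exact dependence on $\delta$ for the classes of [1]. It changes form at $\beta=1$ (Theorem 7.3).

Several ingredients are borrowed. Elimination of cells by their margin comes from [7, 8]. Refining where both labels have been seen comes from [15, 16]. Sequential sign tests appear in [6, 9, 17]. Our partitions iterate a greedy construction from minimum-size clustering [18]. The lower bounds use the hypercube method as in [7, 19] and the hidden-arm argument of [20].

## 4 Setting and definitions

### 4.1 Active learning setting

Let $(\mathcal X,\rho)$ be a separable metric space and $P$ a distribution on $\mathcal X\times\{-1,1\}$ with marginal $\mu$. Write $g(x)=\mathbb E[Y\mid X=x]=2\eta(x)-1$. The excess risk of a classifier $f$ is
$$\mathcal E(f)=\int|g|\,\mathbf 1\{fg<0\}\,d\mu .$$
The pairs $(X_j,Y_j)_{j\le w}$ are i.i.d. with law $P$. The learner sees all the $X_j$ and makes at most $n$ sequential label requests. Requesting the same index twice returns the same label.

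### 4.2 Definitions

Let $B(x,r)$ denote the open ball. Fix $L,C\ge1$ and $0<\beta\le b$.

**Definition 4.1.** A measurable function $h:\operatorname{supp}\mu\to\mathbb R$ is *$b$-smooth* if
$$|h(x)-h(x')|\le L\,\mu\big(B(x,\rho(x,x'))\big)^{1/b}\quad\text{for all }x,x'\in\operatorname{supp}\mu .$$

The smoothness assumption of [1] says that $g$ is $b$-smooth with $b=d/\alpha$, up to a factor 2 in $L$. Its restriction $\alpha\beta\le d$ reads $\beta\le b$.

**Definition 4.2.** Let $q\in[1,\infty]$. A $b$-smooth function $h$ is a *$q$-envelope* of $g$ if $gh\ge0$ almost everywhere and
$$\big\|g\,\mathbf 1\{|h|\le u\}\big\|_{L^q(\mu)}\le C\,u^{1+\beta/q}\quad\text{for all }u>0.\tag{2}$$

## 5 Assumptions

### 5.1 First assumption

**Assumption 1.** The function $g$ has a $q$-envelope $h$. The learner does not know $h$.

**Example 5.1.** Let $\mu$ be uniform on $[-1,1]$, let $b\ge1$, and put $h(x)=\operatorname{sgn}(x)|x|^{1/\beta}$. Take $g=\xi h$, where $\xi$ is any measurable function with values in $[1/2,1]$. For suitable $L,C$, both assumptions of this section hold for every $q$. These functions $g$ share no modulus of continuity, even in mean.

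**Example 5.2.** Under the strong density assumption in $\mathbb R^d$, an $\alpha$-Hölder function is $(d/\alpha)$-smooth [11]. So we may take $|h(x)|$ to be the distance from $x$ to the opposite Bayes class, raised to the power $\alpha\le1$. Then (2) with $q=\infty$ is the envelope condition of [12]. With $q=1$ it says that the margin-noise exponent [13, 14] is $\alpha(1+\beta)$, which allows $\eta$ to jump across the decision boundary.

### 5.2 Second assumption

**Assumption 2** (Tsybakov noise). $\mu(|g|\le t)\le Ct^\beta$ for all $t>0$.

Let $\mathcal Q_q$ be the class of distributions satisfying both assumptions. Let $\mathcal P$ be the class of [1], in which $g$ itself is $b$-smooth and Assumption 2 holds.

Taking $h=g$ shows that $\mathcal P\subset\mathcal Q_q$ for every $q$. Moreover $\mathcal Q_q\subset\mathcal Q_1$ after enlarging $C$. For finite $q$ this follows from $|g|\le u\mathbf 1\{|g|\le u\}+u^{1-q}|g|^q$. For $q=\infty$ it follows from $|g|\le Cu\mathbf 1\{|g|\le Cu\}$ on $\{|h|\le u\}$.

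## 6 The SEAL algorithms

### 6.1 Overall description

Both versions of SEAL (Smooth Envelope Active Learning) organize the pool into nested cells of guaranteed size, label the cells, and return a 1-NN classifier.

The first version uses the subroutine `Sieve`, which labels a cell once its mean label is far from zero. Instead of guessing the smoothness, it works at the finest scale its budget allows. That scale may become coarser over time. Small unlabeled remnants then inherit a label from their surroundings.

The second version uses `Witness`, which refines a cell only after both signs have been certified inside it.

### 6.2 Notations

Put $m=\lfloor w/3\rfloor$ and split the pool into three blocks of $m$ points. Let $\nu$ be the uniform distribution on the indices $\{1,\dots,2m\}$ of the first two blocks. Functions on $\mathcal X$ are evaluated at $X_j$ when integrated against $\nu$. Let $j(x)\le m$ be the index of the first-block point nearest to $x$. Distance ties are broken by index.

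For an integer $R\ge2$, set
$$k_0=\lceil16\log(m/\delta)\rceil,\quad k_i=k_0R^i,\quad p_i=\frac{k_i}{2m},\quad t_s=4^{-s},\quad\Lambda=\log(8/\delta).$$
The *levels* are $i=0,\dots,I$, where $I$ is the largest integer with $k_I\le m$. A subroutine that needs a nonexistent level stops and returns the constant $+1$.

### 6.3 The algorithms

**SEAL** (input: the pool, $n,\epsilon,\delta$). Start with the constant classifier $+1$ as champion. For $r=\lceil\log_2n\rceil$ down to $1$:

1. Compute $f_r=\texttt{Sieve}(2^{-r-1}n,\ 2^{-r}\epsilon/750,\ 2^r)$.
2. Replace the champion by the winner of its `Duel` with $f_r$. The duel uses $\lfloor2^{-r-1}n\rfloor$ requests and $\lfloor2^{-r}m\rfloor$ unused points of the third block.

Return the champion.

**SEAL-W** (input: the pool, $n,\delta$). Consider the $Q$ integer triples $(r,i_*,J)$ with $r,J\ge1$, $i_*\ge0$ and all entries at most $\lceil\log_2m\rceil$. Run $\texttt{Witness}(n/(2Q),2^r,i_*,J)$ for each. Return the winner of a balanced knock-out tournament, in which each `Duel` uses $\lfloor n/(2Q)\rfloor$ requests and $\lfloor m/Q\rfloor$ unused points of the third block.

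### 6.4 Main subroutines

#### 6.4.1 `Hierarchy`$(R)$

Let $\Pi_{-1}$ be the partition of $\{1,\dots,m\}$ into singletons. For $i=0,\dots,I$, build $\Pi_i$ as follows.

1. For $V\in\Pi_{i-1}$, take the index $\min V$ and its $k_i-1$ nearest neighbors in the first block. Let $V^+\supset V$ be the union of the cells of $\Pi_{i-1}$ containing one of these $k_i$ indices.
2. Select a maximal pairwise disjoint family among the sets $V^+$.
3. Attach each uncovered cell $V$ to a selected set that meets $V^+$.

Finally, put each index $l$ of the second block in the cells containing $j(X_l)$.

The partitions are nested, and $\nu(V)\ge p_i$ for $V\in\Pi_i$. The *region* of $V$ is $\tilde V=\{x:j(x)\in V\}$.

#### 6.4.2 `Sieve`$(n,\gamma,R)$

Build the hierarchy. Put $S=\lceil\log_4(1/\gamma)\rceil$ and $\pi_s=1/S$. The set of unlabeled indices starts as $U_0=\{1,\dots,2m\}$. Stages $s=1,2,\dots$ are run as long as
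$$x_s:=t_{s-1}\nu(U_{s-1})/\gamma>1 .$$

1. **Scale.** Set
$$a_s=\frac1{(1+\log_2x_s)^2}+\pi_s,\qquad\lambda_s=\frac{na_s}{12\,\nu(U_{s-1})},$$
$$\ell_s=16(1+\log x_s)+4\Lambda\,\mathbf 1\{\lambda_st_s\gamma<8\Lambda\}.$$
Let $i_s$ be the smallest level with $p_{i_s}\ge t_s^{-2}\max(\ell_s/\lambda_s,\ p_0)$.
2. **Inheritance.** In each $V\in\Pi_{i_s}$ with $|V\cap U_{s-1}|<|V|/2$, give the unlabeled indices a majority label of $V\setminus U_{s-1}$.
3. **Tests.** In each other $V\in\Pi_{i_s}$, erase the assigned labels. Request $\lceil\lambda_s\nu(V)\rceil$ indices drawn uniformly from $V$ with replacement, and let $\hat g_V$ be the mean answer. If $|\hat g_V|\ge4t_s$, give all of $V$ the label $\operatorname{sgn}\hat g_V$. Otherwise call $V$ *undecided*.
4. Let $U_s$ be the union of the undecided cells.

At the end, label the remaining indices $+1$. Return the classifier that maps $x$ to the label assigned to $j(x)$.

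#### 6.4.3 `Witness`$(n,R,i_*,J)$

Build the hierarchy and call the cells of $\Pi_{i_*}$ *leaves*. For each leaf and each $s\le J$, draw in advance $\lceil k_0/t_s^2\rceil$ of its indices uniformly with replacement.

A *probe of depth $j$* of a leaf requests these samples in rounds $s=1,\dots,j$. It stops at the first round whose mean has absolute value at least $4t_s$, and reports the sign of that mean. If there is no such round, it reports nothing.

Initially all cells of $\Pi_I$ are active. For $i=I$ down to $i_*$, let $W_i$ be the union of the active cells. If it is nonempty, do the following.

1. For each $j\le J$, repeatedly draw an index uniformly from $W_i$ and probe its leaf at depth $j$. Stop after $\lfloor n/(J(I+1))\rfloor$ requests.
2. Replace each active cell in which both signs were reported by its children in $\Pi_{i-1}$. *Close* every other active cell, labeling it with the sign reported in it, or $+1$ if there is none.

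A leaf never reports both signs, so every index gets a label. Return the same 1-NN rule as above.

#### 6.4.4 `Duel`

Given $f,f'$, a budget $n'$ and $m'$ fresh points, request the labels of the first $n'$ points on which $f\ne f'$, or of all such points if there are fewer. Return a classifier that makes fewest mistakes on them.

## 7 Bounds on SEAL's excess risk

Put
$$\Delta=\epsilon^{1/(1+\beta)},\qquad N=\Delta^{\beta-b},\qquad\kappa_q=\frac{b(q-1)}{q+\beta},\qquad\kappa_\infty=b .$$
For $b=d/\alpha$, the two powers of $\epsilon$ in (1) are $\Delta^{-2}N$ and $\Delta^{-2-b}$.

### 7.1 Upper bounds

**Theorem 7.1.** Suppose $\kappa_q>\beta-2$. If $q\in\{1,\infty\}$, put $\kappa=\kappa_q$. Otherwise fix any $\kappa\in[0,\kappa_q)$ with $\kappa>\beta-2$. Let
$$\Gamma=\begin{cases}1&\text{if }\beta<1\text{ or }\beta=b,\\ N^{(\beta-1)/(1+\kappa)}\log(1/\epsilon)&\text{otherwise.}\end{cases}$$
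There is $K=K(b,\beta,q,\kappa,L,C)$ with the following property. If $\epsilon,\delta\in(0,1/2)$ and
$$n\ge K\Delta^{-2}\Big(N+\Gamma\log\frac1\delta\Big),\qquad w\ge K\Delta^{-2-b}\log\frac1{\epsilon\delta},$$
then for every $P\in\mathcal Q_q$ the output of SEAL has excess risk at most $\epsilon$ with probability at least $1-\delta$.

If $q=\infty$, $\beta>1$ and $b$ is known, another choice of the weights $\pi_s$ removes the factor $\log(1/\epsilon)$ from $\Gamma$.

The condition $\kappa_q>\beta-2$ always holds for $q=\infty$, so the theorem covers all of $\mathcal P$. It holds for $q=1$ when $\beta<2$. Since $\beta-1<1+\kappa$, we have $\Gamma=O(N)$. For fixed $\delta$ the budget is therefore
$$O\Big(\epsilon^{-\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}\Big).$$

**Theorem 7.2.** There are $K,c$ depending only on $b,\beta,L,C$ with the following property. If $\epsilon,\delta\in(0,1/2)$ and
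$$n\ge K\big(\Delta^{-2}N+\epsilon^{-1}\big)\log^c(w/\delta),\qquad w\ge K\Delta^{-2-b}\log^c(w/\delta),$$
then for every $P\in\mathcal Q_1$ the output of SEAL-W has excess risk at most $\epsilon$ with probability at least $1-\delta$.

The term $\epsilon^{-1}$ is at most $\Delta^{-2}N$ exactly when $b\ge2\beta-1$. This includes all cases with $\alpha\beta\le1$ and $d\ge2$.

### 7.2 Minimax lower bounds

In this subsection $\mathcal X=[0,1]^d$, $b\ge1$, $L\ge17+1/\beta$, $C\ge32$ and $\delta\le1/8$, and $\epsilon$ is below a constant depending on the parameters. Let $n^*(\mathcal C)$ be the least budget with which some learner reaches excess risk $\epsilon$ with probability $1-\delta$ for every $P\in\mathcal C$. The learner may know the parameters and use a pool of any size. Implied constants do not depend on $\epsilon$ or $\delta$.

**Theorem 7.3.** We have $n^*(\mathcal P)\gtrsim\Delta^{-2}\big(N+\Gamma^*\log(1/\delta)\big)$, where
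$$\Gamma^*=\begin{cases}1&\text{if }\beta<1\text{ or }\beta=b,\\ \log(1/\epsilon)&\text{if }\beta=1<b,\\ N^{(\beta-1)/(1+b)}&\text{if }1<\beta<b.\end{cases}$$
Whatever the budget, a pool of size $w\gtrsim\Delta^{-2-b}$ is necessary.

**Theorem 7.4.** Let $1<\beta<b$, $q<\infty$ and $\bar\kappa=\max(\kappa_q,\ b-\beta-1)$. Then
$$n^*(\mathcal Q_q)\gtrsim\Delta^{-2}N^{(\beta-1)/(1+\bar\kappa)}\log(1/\delta).$$

**Corollary 7.5.**

(a) Both $n^*(\mathcal P)$ and $n^*(\mathcal Q_\infty)$ have exact order $\Delta^{-2}(N+\Gamma^*\log(1/\delta))$.

(b) Let $\beta<b$ and fix $\delta$. Then $n^*(\mathcal Q_q)=\Delta^{-2}N\epsilon^{o(1)}$ as $\epsilon\to0$ if and only if
$$\kappa_q\ge\beta-2\qquad\text{or}\qquad b\ge2\beta-1 .$$

*Proof.* Part (a) combines Theorems 7.1 and 7.3.

In (b), Theorem 7.3 always gives the lower bound $\Delta^{-2}N$. Theorem 7.1 matches it if $\kappa_q>\beta-2$, and Theorem 7.2 does if $b\ge2\beta-1$. If $\kappa_q=\beta-2$, note that decreasing $\beta$ enlarges $\mathcal Q_q$ and does not decrease $\kappa_q$. Apply Theorem 7.1 with $\beta'<\beta$ and let $\beta'\to\beta$. If both conditions fail, then $\beta>2$, $q<\infty$ and $1+\bar\kappa<\beta-1$, so Theorem 7.4 gives a strictly larger exponent. ∎

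## 8 Conclusion

The active learning rate of [1] holds under conditions on the sign and size of $2\eta-1$ alone, and Corollary 7.5 says exactly which moments suffice.

Some gaps remain. Like AKALLS, SEAL takes $\epsilon$ as an input, while SEAL-W avoids this at a logarithmic cost. The pool size in Theorem 7.1 is within one logarithm of the lower bound. When $1<\beta<b$ and $b$ is unknown, the confidence term carries an extra logarithm. Finally, when the conditions of Corollary 7.5(b) fail, our bounds identify the exponent only for $q\le b-\beta$, where $n^*=\epsilon^{-1+o(1)}$.

## Appendix A. Two preliminary lemmas

In Appendices A–C we take $R=2^{\lceil4b\rceil}$, so that $R^{1/b}\ge12$. The symbol $\lesssim$ hides constants depending only on $b,\beta,q,\kappa,L,C$.

For a cell $V$, let $\bar Y_V$ and $\bar g_V$ be the means of $Y_j$ and $g(X_j)$ over $j\in V$. Put
$$A(V)=\int_V|g|\,d\nu,\qquad\omega_i=L(8p_i)^{1/b}.$$

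**Lemma A.1.** Suppose $k_0\le m$, and fix at most $m$ measurable functions $\psi$ with values in $[0,1]$. With probability at least $1-\delta/4$, the following hold.

(i) There is a set $\mathcal X_0$ with $\mu(\mathcal X_0)\le1/m$ such that, for every $V\in\Pi_i$, the oscillation of $h$ on $\{X_j:j\in V\}\cup(\tilde V\setminus\mathcal X_0)$ is at most $14\omega_i$.

(ii) For every cell $V$ and every $t\le1$ with $|V|\ge k_0/t^2$,
$$|\bar Y_V-\bar g_V|\le t,\qquad\int_{\tilde V}|g|\,d\mu\le4\big(A(V)+t\nu(V)\big).$$

(iii) $\int\psi\,d\nu\le2\int\psi\,d\mu+k_0/m$ for each of the fixed functions.

*Proof.* (i) For $x\in\operatorname{supp}\mu$ and $0<p<1$, let $r$ be the largest radius with $\mu(B(x,r))\le p$. It exists by left continuity. The closed ball $G(x,p)$ of radius $r$ has mass at least $p$, and $|h-h(x)|\le Lp^{1/b}$ on its intersection with the support. For $p\ge1$ take $G(x,p)=\mathcal X$.

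By Chernoff's bound, the $k_i-1$ nearest neighbors of a first-block point $X_j$ lie in $G(X_j,4k_i/m)$, except with probability $e^{-k_0/4}$. Assume this for all $i$ and $j$.

Let $o_i$ be the largest oscillation of $h$ on the first-block points of a cell of $\Pi_i$, so $o_{-1}=0$. On $V^+$, the function $h$ is within $\omega_i+o_{i-1}$ of its value at $\min V$. On a new cell, it is therefore within $3(\omega_i+o_{i-1})$ of a single value. Thus $o_i\le6(\omega_i+o_{i-1})$. Since $\omega_{i-1}\le\omega_i/12$, induction gives $o_i\le12\omega_i$.

Let $\mathcal X_0$ consist of the points outside the support and the points $x$ with $X_{j(x)}\notin G(x,4k_0/m)$. Then $\mathbb E\mu(\mathcal X_0)\le e^{-4k_0}$. Except with probability $2me^{-4k_0}$, this set has mass at most $1/m$ and contains no second-block point. Outside it, $|h(x)-h(X_{j(x)})|\le\omega_0$. This proves (i).

(ii) There are at most $m$ cells in all, and they do not depend on the labels. Hoeffding's inequality gives $|\bar Y_V-\bar g_V|\le\sqrt{k_0/|V|}$, except with probability $2e^{-k_0/2}$ per cell.

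Given the first block, the sum of $|g(X_j)|$ over the second-block indices of $V$ has mean $m\int_{\tilde V}|g|\,d\mu$. If this mean is at least $2k_0$, the sum is at least half of it, except with probability $e^{-k_0/4}$. Hence $\int_{\tilde V}|g|\,d\mu\le4A(V)+2k_0/m$, and $2k_0/m\le4t^2\nu(V)$.

(iii) Since $\mathbb Ee^{\psi(X)}\le e^{2\mathbb E\psi(X)}$, Markov's inequality bounds each failure probability by $e^{-2k_0}$.

The failure probabilities sum to at most $7m^2(\delta/m)^4\le\delta/4$. ∎

Call a cell *pure* if $h$ has a constant nonzero sign on the set in (i). Subcells of a pure cell are pure. Almost surely, every pure cell satisfies $A(V)=\nu(V)|\bar g_V|$. For an impure cell of $\Pi_i$, we have $|h|\le14\omega_i$ on the set in (i).

**Lemma A.2.** If one of the two classifiers in a duel has excess risk at most $z$, then the winner has excess risk at most $2z$, except with probability
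$$\exp\big(-cn'z^{2/(1+\beta)}\big)+\exp\big(-cm'z^{(2+\beta)/(1+\beta)}\big).$$
Here $c>0$ depends only on $C$.

*Proof.* Suppose $\mathcal E(f)\le z$ and $z'=\mathcal E(f')>2z$. Let $p=\mu(f\ne f')$. Since $\int_{f\ne f'}|g|\,d\mu\le2z'$, we have $p\le Ct^\beta+2z'/t$ for all $t>0$. Hence $p\le(C+2)z'^{\beta/(1+\beta)}$.

Given $f(X)\ne f'(X)$, the mean of $Yf(X)$ is some $\zeta\ge z'/(2p)$. If $k$ of the fresh points are disagreements, $f'$ wins with probability at most $e^{-\min(k,n')\zeta^2/2}$. Averaging over $k\sim\mathrm{Bin}(m',p)$ gives at most $e^{-n'\zeta^2/2}+e^{-m'p\zeta^2/4}$. Substitute the bounds on $\zeta$ and $p$. ∎

## Appendix B. Proof of Theorem 7.1

In Steps 1–5, the quantities $\Delta,N,\Gamma$ are computed with $\gamma<1/2$ in place of $\epsilon$. We assume that, for a large constant $K$,
$$n\ge K\Delta^{-2}(N+\Gamma\Lambda),\qquad m/k_0\ge K\Delta^{-2-b}.\tag{3}$$
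We show that `Sieve`$(n,\gamma,R)$ has excess risk at most $750\gamma$ with probability at least $1-\delta/2$.

Since $\beta\le b$ and $S\Delta$ is bounded, (3) gives $Sk_0/m\le\gamma/8$.

### Step 1. The budget

There are at most $S$ stages. The cells tested at stage $s$ have total mass at most $2\nu(U_{s-1})$, so $x_{s+1}\le x_s/2$. Summing over the stages that are run,
$$\sum_s1/x_s\le2,\qquad\sum_sa_s\le3 .$$
Each tested cell has $\lambda_s\nu(V)\ge1$. Stage $s$ therefore makes at most $4\lambda_s\nu(U_{s-1})=na_s/3$ requests. So the budget is respected, whatever the inputs.

### Step 2. Sampling errors

For a cell tested at stage $s$, put
$$\xi_V=\hat g_V-\bar Y_V,\qquad D(V)=\nu(V)|\xi_V|\mathbf 1\{|\xi_V|>t_s\}.$$
Let $D_s$ be the sum of $D(V)$ over these cells. We claim that, given the labeled pool,
$$\mathbb P\Big(\sum_sD_s>2\gamma\Big)\le\delta/4.\tag{4}$$

Condition on the earlier stages and put $\vartheta=\lambda_st_s/8$. The number of tested cells is at most $2\nu(U_{s-1})/p_{i_s}\le4\vartheta\gamma x_s/\ell_s$.

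A tested cell receives $k\ge\lambda_s\nu(V)\ge\ell_s/t_s^2$ draws. Hoeffding's inequality gives $\mathbb P(|\xi_V|>z)\le2e^{-kz^2/2}$, and hence $\mathbb Ee^{k\xi_V^2/4}\le3$. On $\{|\xi_V|>t_s\}$,
$$\vartheta D(V)\le k\xi_V^2/8\le k\xi_V^2/4-\ell_s/8 .$$
Thus $\mathbb Ee^{\vartheta D(V)}\le1+3e^{-\ell_s/8}$. By independence across cells and $\ell_s\ge16(1+\log x_s)$,
$$\log\mathbb Ee^{\vartheta D_s}\le\vartheta\gamma/(2x_s).$$

Consider first the stages with $\vartheta\gamma\ge\Lambda$. By Jensen's inequality, the last bound also holds with $\Lambda/\gamma$ in place of $\vartheta$. The product of the factors $\exp\big(\Lambda D_s/\gamma-\Lambda/(2x_s)\big)$ over these stages is then a supermartingale. So their $D_s$ sum to at most $2\gamma$, except with probability $e^{-\Lambda}$.

At any other stage, $\ell_s=16(1+\log x_s)+4\Lambda$ and at most $x_s$ cells are tested. The conditional probability that $D_s>0$ is at most $2x_se^{-\ell_s/2}\le e^{-\Lambda}/(2x_s)$. These probabilities sum to at most $e^{-\Lambda}$, which proves (4).

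### Step 3. Impure cells

Put $C_1=16C\cdot48^\beta$ and $c_0=(4C_1)^{-1/(1+\beta)}$. For a small constant $\theta\le1/2$ and $c_0\Delta\le t\le1$, define
$$p(t)=\theta\Delta^b(t/\Delta)^\kappa,\qquad u(t)=14L(8p(t))^{1/b}.$$
We choose $\theta$ in this step and $K$ afterwards. By (3),
$$Rp_0\le t^2p(t),\qquad p(t)\le1/2.\tag{5}$$

For $s\le S$ with $t_s\ge c_0\Delta$, let $i_s^*$ be the largest level with $p_i\le p(t_s)$. Let $Z_s$ be the union of the impure cells of that level. Since $\kappa\ge0$, the sets $Z_s$ decrease with $s$. Also $|h|\le u(t_s)$ on $Z_s$. Put
$$H_s=\int_{Z_s}(|g|-t_s)_+\,d\nu .$$
We work on the event of Lemma A.1 for the functions $\mathbf 1\{|g|\le12t_s\}$ and $(|g|-t_s)_+\mathbf 1\{|h|\le u(t_s)\}$, and on the event $\sum_sD_s\le2\gamma$.

For finite $q$, condition (2) gives
$$\int_{|h|\le u(t)}(|g|-t)_+\,d\mu\le C^qt^{1-q}u(t)^{q+\beta}\lesssim\theta^{(q+\beta)/b}\,\gamma\,(t/\Delta)^{(\kappa-\kappa_q)(q+\beta)/b}.$$
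For $1<q<\infty$ the last exponent is negative, so these bounds are summable over $t_s\ge c_0\Delta$. For $q=\infty$ the integral vanishes once $\theta$ is small enough that $Cu(t)\le t$. By Lemma A.1(iii), we can thus fix $\theta$ so that the following hold.

- If $q>1$, then $\sum_sH_s\le\gamma$.
- If $q=1$, then each $H_s\le\gamma$. In this case $u(t)=u$ and $Z_s=Z$ are constant, and $\int_{|h|\le u}|g|\,d\mu\le\gamma$.

Now consider a stage with $t_s\ge c_0\Delta$ and $i_s\le i_s^*$. Each tested cell either lies in $Z_s$, or lies outside $Z_s$ and is pure. Put
$$E(V)=D(V)+\int_{V\cap Z_s}(|g|-t_s)_+\,d\nu .$$
These quantities sum to at most $3\gamma$ over the stage. Since $|V|\ge k_0/t_s^2$, Lemma A.1(ii) gives
$$\nu(V)|\hat g_V-\bar g_V|\le2t_s\nu(V)+D(V).$$

Call a label assigned at stage $s$ *doubtful* if its index lies in $Z_s$ or if it differs from the sign of $h$ there. We claim that
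$$V\text{ undecided}\ \Longrightarrow\ A(V)\le6t_s\nu(V)+E(V),\tag{6}$$
$$V\text{ doubtfully labeled by its test}\ \Longrightarrow\ t_s\nu(V)\le E(V)\text{ and }A(V)\le2E(V).\tag{7}$$

Outside $Z_s$ we have $A(V)=\nu(V)|\bar g_V|$, which gives (6). A wrong sign there forces $A(V)+2t_s\nu(V)\le D(V)$, which gives (7).

Inside $Z_s$ we have $A(V)+D(V)\le t_s\nu(V)+E(V)$, which gives (6). If such a cell is labeled, then
$$4t_s\nu(V)\le A(V)+2t_s\nu(V)+D(V)\le3t_s\nu(V)+E(V),$$
which gives (7).

### Step 4. The chosen scale is fine enough

We prove by induction that every stage that is run satisfies
$$\nu(U_{s-1})\le C_1t_s^\beta,\qquad t_s\ge c_0\Delta,\qquad i_s\le i_s^*.\tag{8}$$

The first inequality is clear for $s=1$. Assume it at stage $s$ and put $y=t_s/\Delta$. Then $1<x_s\le4C_1y^{1+\beta}$. This gives $y\ge c_0$, and also $(1+\log_2x_s)^3\lesssim y^\zeta$ for each fixed $\zeta>0$.

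By minimality of $i_s$ and (5), the third inequality follows once $R\ell_s\le\lambda_st_s^2p(t_s)$. Put $\chi=2+\kappa-\beta>0$. The first inequality in (8) yields
$$\lambda_st_s^2p(t_s)\gtrsim n\Delta^2a_s\,y^\chi/N,\qquad\lambda_st_s\gamma\gtrsim n\Delta^2a_s\,y^{1-\beta}.\tag{9}$$
Since $n\Delta^2\ge KN$, the first quantity is at least $32R(1+\log x_s)$ for large $K$. It remains to show that either it is at least $8R\Lambda$, or the second quantity is at least $8\Lambda$. In the latter case $\ell_s$ has no term in $\Lambda$. By (3) and (9), it suffices that
$$\Gamma a_s\max\big(y^{1-\beta},\,y^\chi/N\big)\gtrsim1.\tag{10}$$

If $\beta<1$ or $\beta=b$, the maximum is at least a positive power of $y$. Then (10) holds with $\Gamma=1$.

Otherwise put $y_0=N^{1/(1+\kappa)}$. The maximum equals
$$y_0^{1-\beta}\max\big((y/y_0)^{1-\beta},\,(y/y_0)^\chi\big)\ge y_0^{1-\beta},$$
and (10) follows from $a_s\ge1/S$.

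For the last assertion of the theorem, $\kappa=b$ and so $y_0\Delta=\gamma^{1/(1+b)}$. Take
$$\pi_s=\tfrac13(1+|s-s_0|)^{-2},\qquad s_0=\lceil\log_4(1/\gamma)/(1+b)\rceil .$$
These weights sum to at most 1. When $\beta>1$, the maximum of $(y/y_0)^{1-\beta}$ and $(y/y_0)^\chi$ grows exponentially in $|s-s_0|$. Hence (10) holds with $\Gamma=y_0^{\beta-1}$.

To close the induction, sum (6) to get $\int_{U_s}|g|\,d\nu\le6t_s\nu(U_s)+3\gamma$. Markov's inequality gives
$$\nu(U_s)\le2\nu(|g|\le12t_s)+\gamma/(2t_s).$$
If stage $s+1$ is run, then $\gamma<t_s\nu(U_s)$. Therefore
$$\nu(U_s)\le4\nu(|g|\le12t_s)\le8C(12t_s)^\beta+4k_0/m .$$
As $4k_0/m\le\gamma/2\le\nu(U_s)/2$, we obtain $\nu(U_s)\le C_1t_{s+1}^\beta$.

### Step 5. The excess risk

If $q=1$, every cell used by the algorithm is inside $Z$ or disjoint from it. Outside $\mathcal X_0$, the regions of the cells in $Z$ contribute at most $\gamma$ to the risk. In this case we restrict all sums and masses below to the complement of $Z$.

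Let $E_s$ be the sum of $E(V)$ over the cells tested at stage $s$. In all cases we now have $\sum_sE_s\le3\gamma$. Let $T_s$ be the mass of the indices carrying a doubtful label after stage $s$, with $T_0=0$.

Suppose a doubtful label is inherited in a cell $V$ at stage $s$. Then at least half of the previously labeled indices of $V$ carry doubtful labels. Indeed, if $V\subset Z_s$, all of them do, because the sets $Z_s$ decrease. Otherwise $V$ is pure and its majority label is wrong. The unlabeled indices of $V$ are fewer than the labeled ones. So the total mass that inherits a doubtful label at stage $s$ is at most $2T_{s-1}$.

Together with (7), this gives $T_s\le3T_{s-1}+E_s/t_s$. Hence
$$t_sT_s\le\tfrac34t_{s-1}T_{s-1}+E_s,\qquad\sum_st_sT_s\le12\gamma .$$

By nestedness, the indices that inherit in $V$ form a union of undecided cells of the preceding stage. Every remaining error outside $\mathcal X_0$ therefore lies in the region of a cell, tested at some stage $s$, of one of three kinds:

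- cells doubtfully labeled by their test;
- undecided cells that inherit a doubtful label at stage $s+1$, of total mass at most $2T_s$;
- undecided cells of the last stage, of total mass at most $\gamma/t_s$.

By (6) and (7), the sum of $A(V)+t_s\nu(V)$ over all these cells is at most
$$3\sum_sE_s+7\Big(2\sum_st_sT_s+\gamma\Big)\le184\gamma .$$
Lemma A.1(ii) bounds the excess risk by $736\gamma+\gamma+1/m\le750\gamma$.

### Step 6. The duels

Let $r^*=\lceil4b\rceil$ and $\gamma=2^{-r^*}\epsilon/750$. For $K$ large, the hypotheses of the theorem imply $r^*\le\log_2n$ and imply (3) for the run with index $r^*$. So $\mathcal E(f_{r^*})\le2^{-r^*}\epsilon$ with probability at least $1-\delta/2$.

Apply Lemma A.2 with $z=2^{-r}\epsilon$ to the duels $r=r^*,\dots,1$. We have $n\gtrsim K\Delta^{-2}\log(1/\delta)$ and $m\gtrsim K\Delta^{-2-\beta}\log(1/\delta)$, so these $r^*$ duels fail with total probability at most $\delta/2$. After the last one, the champion has excess risk at most $\epsilon$. The budgets of all runs and duels sum to at most $n$. ∎

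## Appendix C. Proof of Theorem 7.2

Again compute $\Delta$ and $N$ from an auxiliary accuracy $\gamma$. Assume that, for a large $K$,
$$n\ge Kk_0^4(\Delta^{-2}N+\gamma^{-1}),\qquad m/k_0\ge K\Delta^{-2-b}.\tag{11}$$
Let $i_*$ be the largest level with $p_i\le\Delta^b$, and let $J$ be the least integer with $t_J\le\Delta$. Then $J,I+1\le k_0$, and every leaf has at least $k_0/t_J^2$ indices. We show that `Witness`$(n,R,i_*,J)$ has excess risk $\lesssim k_0^2\gamma$ with probability at least $1-\delta/2$.

We use Lemma A.1 for the functions $\mathbf 1\{|g|\le12t_s\}$ with $s\le J$ and $\mathbf 1\{|h|\le14\omega_i\}$ with $i\le I$.

**Probes.** Except with probability $2mJe^{-k_0/2}$, every sample drawn in advance for a leaf $V$ and round $s$ has mean within $t_s$ of $\bar Y_V$. That mean is then within $2t_s$ of $\bar g_V$. Condition on such samples. A reported sign is always the sign of $\bar g_V$. If $|\bar g_V|\ge6t_s$, a probe of depth at least $s$ reports by round $s$.

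**Masses.** The two assumptions give
$$\mu(|h|\le u)\le\mu(|g|\le u)+u^{-1}\int_{|h|\le u}|g|\,d\mu\le2Cu^\beta .$$
Put $v_i=p_i^{1/b}$, so that $\Delta\lesssim v_i\le1$ for $i\ge i_*$. The impure cells of such a level have total mass $\lesssim v_i^\beta$. Only impure cells are split, and $v_I\gtrsim1$. Hence
$$\nu(W_i)\lesssim v_i^\beta,\qquad\#\{\text{active cells of level }i\}\lesssim M_i:=v_i^{\beta-b}.\tag{12}$$
In a pure leaf with $|\bar g_V|<6t_s$, at least half of the indices have $|g|\le12t_s$. Adding the impure leaves, we obtain
$$\text{the leaves with }|\bar g_V|<6t_s\text{ have total mass }\lesssim t_s^\beta\qquad(s\le J).\tag{13}$$

**Enough probes are completed.** Fix a level $i$ and a depth $j$, and condition on the earlier levels. Regard the draws from $W_i$ as an infinite i.i.d. sequence, and consider the first
$$n_{ij}=\lceil k_0\,\nu(W_i)M_it_j/\gamma\rceil$$
of them. Each probe costs $\lesssim k_0\Delta^{-2}$ requests. By (12) and (13), its expected cost is
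$$\lesssim\frac{k_0}{\nu(W_i)}\sum_{s\le j}\frac{\min(t_s,v_i)^\beta}{t_s^2}\lesssim\frac{k_0}{\nu(W_i)\,t_j}\big(\Delta^{\beta-1}+v_i^{\beta-1}\big).$$
The second step uses $\min(t,v_i)^\beta/t\lesssim\Delta^{\beta-1}+v_i^{\beta-1}$ for $t\ge t_J$.

Apply the exponential bound from the proof of Lemma A.1(iii) to the rescaled costs. Except with probability $e^{-2k_0}$, the $n_{ij}$ probes cost in total
$$\lesssim k_0^2\big(\Delta^{-2}N+v_i^{2\beta-1-b}/\gamma\big)\lesssim k_0^2\big(\Delta^{-2}N+\gamma^{-1}\big).$$
Here we used that $v^{2\beta-1-b}/\gamma$ is monotone in $v$, and equals $\Delta^{-2}N$ at $v=\Delta$ and $\gamma^{-1}$ at $v=1$. By (11), all these probes are completed.

**The excess risk.** For an active cell $V$ of level $i$ and a sign $\sigma$, let $V_{\sigma,j}$ be the union of its leaves $V'$ with $\sigma\bar g_{V'}\ge6t_j$. If $\nu(V_{\sigma,j})\ge\gamma/(M_it_j)$, the $n_{ij}$ draws miss this set with probability at most $e^{-k_0}$. There are at most $2mJ$ triples $(V,\sigma,j)$. All failure probabilities so far sum to at most $\delta/2$.

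Outside these failures, a cell closed with label $-\sigma$ satisfies $\nu(V_{\sigma,j})<\gamma/(M_it_j)$ for every $j$. Grouping its leaves by the size of $|\bar g_{V'}|$ gives
$$\sum_{V'\subset V_{\sigma,J}}\nu(V')|\bar g_{V'}|\le\sum_{j\le J}24t_j\,\nu(V_{\sigma,j})\le24J\gamma/M_i .$$
By (12), the total over all closed cells is $\lesssim k_0^2\gamma$.

Now apply Lemma A.1(ii) with $t=t_J$. Wrongly labeled pure leaves with $|\bar g_V|\ge6t_J$ contribute $\lesssim k_0^2\gamma$ to the excess risk. Pure leaves with $|\bar g_V|<6t_J$ contribute $\lesssim\gamma$ by (13). Impure leaves contribute $\lesssim\gamma$ by (2), and $\mathcal X_0$ contributes at most $1/m\le\gamma$. This proves the claim.

**The tournament.** There are $Q\le k_0^3$ runs, and one of them has the parameters above. Its branch of the tournament contains at most $\lceil\log_2Q\rceil$ duels. By Lemma A.2, they multiply the risk bound by at most $2Q$.

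Take $\gamma=\epsilon/(K'k_0^5)$ for a large constant $K'$. For $K$ and $c$ large, the hypotheses of the theorem give (11) with budget $n/(2Q)$. They also make each of these duels fail with probability at most $2e^{-k_0}$, for a total below $\delta/2$. ∎

## Appendix D. Proofs of the lower bounds

Let $\mu$ be uniform on an edge of the cube, identified with $[0,1]$. Then $\mu(B(x,|x-x'|))\ge|x-x'|$. So a function that is $(1/b)$-Hölder with constant at most $L$ is $b$-smooth.

For the label bounds, we let the learner request an independent label at any point of $[0,1]$. Such a learner can simulate any pool-based one.

### The distributions

Let $g_0(x)=x^{1/\beta}$. It is $(1/b)$-Hölder with constant $\max(1,1/\beta)$. Fix $t\le1/2$ and $p\le t^\beta/2$. Place
$$M=\lfloor t^\beta/(2p)\rfloor\ge t^\beta/(4p)$$
disjoint intervals of length $p$ in $(t^\beta/2,t^\beta]$, and call some of them *flipped*.

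On a flipped interval with midpoint $x_0$, put $\Psi(x)=4|x-x_0|/p-1$. Put $\Psi=1$ elsewhere. Define
$$\Phi=\operatorname{sgn}(\Psi)|\Psi|^{1/b},\qquad g=g_0\Phi .$$

*Noise.* On a flipped interval, $g_0\ge2^{-1/\beta}t$ and $|\Psi|$ is uniformly distributed on $[0,1]$. The fraction of the interval where $|g|\le v$ is thus at most $\min(1,2^{1/\beta}v/t)^b\le2(v/t)^\beta$. Hence $\mu(|g|\le v)\le2v^\beta$.

*Smoothness.* We have $|\Phi(x)-\Phi(x')|\le8(|x-x'|/p)^{1/b}$, and this difference vanishes unless $g_0(\min(x,x'))\le t$. If $p\ge t^b/2$, then $g$ is Hölder with constant $16+\max(1,1/\beta)$. The distribution then lies in $\mathcal P$.

*Testing.* On the middle quarter of each interval, $|g|\ge2^{-1-1/\beta}t$, and $g<0$ exactly when the interval is flipped. Given a classifier, guess "flipped" if it equals $-1$ on at least half of that quarter. Each wrong guess adds at least $c_1tp$ to the excess risk, where $c_1=2^{-4-1/\beta}$.

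Suppose two configurations differ on a single interval $F$. One label from $F$ carries Kullback–Leibler divergence at most $(2t)^2/(1-t^2)\le6t^2$. By the chain rule, the divergence between the laws of the two transcripts is at most $6t^2\,\mathbb En_F$. Here $n_F$ counts the requests in $F$, and the expectation is under the first configuration.

### One hidden interval

Suppose $c_1tp=2\epsilon$, and the learner succeeds on $g_0$ and on each configuration with a single flip. Its guess on $F$ is then wrong with probability at most $\delta$, both under $g_0$ and when $F$ is flipped. The Bretagnolle–Huber inequality says that the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $6t^2\,\mathbb E_{g_0}n_F\ge\log(1/(4\delta))$. Summing over the intervals,
$$\mathbb E_{g_0}\big[\text{number of requests in }(t^\beta/2,t^\beta]\big]\gtrsim t^{\beta-1}\epsilon^{-1}\log(1/\delta).\tag{14}$$

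### Proof of Theorem 7.3

Put $\epsilon'=4\epsilon/c_1$. With $c_1tp=2\epsilon$, the constraints $t^b/2\le p\le t^\beta/2$ read
$$\epsilon'^{1/(1+\beta)}\le t\le\epsilon'^{1/(1+b)}.$$
At the left endpoint, (14) gives $\Delta^{-2}\log(1/\delta)$. At the right endpoint it gives $\Delta^{-2}N^{(\beta-1)/(1+b)}\log(1/\delta)$.

If $\beta=1<b$, this range contains on the order of $\log(1/\epsilon)$ dyadic values of $t$. The sets $(t/2,t]$ are disjoint and $g_0$ is the same for all of them, so the bounds (14) add up. This proves the term in $\Gamma^*$.

For the other term, take $c_1t^{1+\beta}=64\epsilon$ and $p=t^b/2$. Flip each interval independently with probability $1/2$. By Pinsker's and Jensen's inequalities, the expected fraction of wrong guesses is at least
$$\tfrac12\Big(1-\sqrt{3t^2n/M}\Big).$$
If $n\le M/(12t^2)$, this is at least $1/4$. The fraction is then at least $1/8$ with probability at least $1/7>\delta$. On that event the excess risk is at least $c_1tpM/8\ge2\epsilon$. Hence $n\gtrsim M/t^2\gtrsim\Delta^{-2}N$.

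For the pool size, reveal all $w$ labels. Each interval contains $wp$ points on average, so the same argument applies with $wp$ in place of $n/M$. It gives $w\ge1/(12t^2p)\gtrsim\Delta^{-2-b}$. ∎

### Proof of Theorem 7.4

Take $p=u^b$ and $t=\frac12u^{(q+\beta-b)_+/q}$, with $u$ chosen so that $c_1tp=2\epsilon$. For small $\epsilon$ we have $p\le t^\beta/2$, because $t\ge u/2$ and $b>\beta$.

The distribution given by $g_0$ is in $\mathcal Q_q$. For a single flip, set
$$h(x)=\operatorname{sgn}(\Psi(x))\operatorname{dist}(x,\{\Psi=0\})^{1/b}.$$
This function is Hölder with constant 2 and satisfies $gh\ge0$. The set $\{|h|\le v\}$ has measure at most $4v^b$ and lies in $[0,t^\beta+v^b]$.

We check (2) at each $v>0$. It is trivial for $v\ge1$. If $q+\beta\le b$, it follows from $|g|\le1$. Suppose then that $q+\beta>b$.

- For $t\le v\le1$, we have $|g|\le2v$ on $\{|h|\le v\}$. The integral of $|g|^q$ over this set is at most $4\cdot2^qv^{q+\beta}$.
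- For $v\le t$, we have $g_0\le2t$ and $|\Phi|\le4\min(1,v/u)$ on this set. The integral is at most
$$4^{q+1}v^{q+\beta}\,(u/v)^{q+\beta-b}\min(1,v/u)^q\le4^{q+1}v^{q+\beta}.$$

So every configuration with a single flip is in $\mathcal Q_q$, and (14) applies.

If $q+\beta\le b$, then $\bar\kappa=b-\beta-1$ and $t\asymp1$. Otherwise $\bar\kappa=\kappa_q$ and $t\asymp\epsilon^{(q+\beta-b)/(qb+q+\beta-b)}$. In both cases $t\asymp\Delta N^{1/(1+\bar\kappa)}$. Substituting in (14) proves the theorem. ∎
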